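# The Price of an Assignable Attractivity Rate in Safe Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe extremum seeking steers a parameter vector to an unknown safe set at a rate chosen by the user, up to a small violation. We determine how small that violation can be, over all algorithms, when the $n$-dimensional parameter moves at speed at most one, the barrier function drifts at speed at most $\rho$, and the measurements have resolution $\tau$. Suppose the assigned rate asks for an initial recovery speed $\kappa<1-\rho$. For small $\tau$, and up to factors polynomial in $n$, the least worst-case violation of a deterministic algorithm is

$$\tau\left(1+\frac{\rho^2}{1-(\rho+\kappa)^2}\right)^{n/2}.$$

The lower bound already holds for linear barriers. The upper bound is attained by a safety filter that also handles nonlinear barriers. We deduce the exact set of assignable rates in high dimension as a function of sensor precision. Random dither reduces the expected violation to $O(n^2\tau)$, and this order is optimal when sampling sets the resolution.

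## 1. Introduction

We find the tradeoff between attractivity rate, safety violation and dimension in safe extremum seeking (ES).

Safe ES minimizes a measured objective $J(\theta)$ while keeping a measured, unknown barrier function $h$ nonnegative. The Assignably Safe Extremum Seeking (ASfES) algorithm of Williams, Krstic and Scheinker [1] locally achieves

$$h(\theta(t))\ \ge\ h(\theta(0))e^{-ct}-\epsilon\qquad\text{for all }t\ge0. \tag{1}$$

The user chooses the attractivity rate $c$. The violation $\epsilon$ is made small by using a small, fast dither and fast filters, and the barrier is static and linear.

The systems that motivate safe ES, such as particle accelerators, have many parameters, drift in time, are measured with noise, and are tuned with bounded update rates [2]. We ask which pairs $(c,\epsilon)$ remain achievable under these conditions. A controller that knows $\nabla h$ attains $\epsilon=0$, in any dimension, whenever it is fast enough to offset the drift and follow the exponential in (1). Any violation is then the price of not knowing the barrier.

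### 1.1 Literature (safe ES, model-free safety, query complexity)

Safe ES builds on control barrier functions [6]. It has been extended to semiglobal operation [2], to several constraints [3] and to logarithmic barriers [4]. It has also been applied to formation flight, where wind moves the aircraft out of the safe set [5]. Other approaches to safety without a model use funnel control [7], Lie bracket averaging [8], or learning along the trajectory [9, 10]. These works give sufficient conditions for particular designs. We know of no lower bound on the violation in (1) that covers all algorithms, and of no exponential separation between deterministic ES and stochastic ES [11].

Several of our tools come from other fields. Hiding a random direction behind bounded errors is a standard way to prove lower bounds in optimization and learning [12–14]. Exponential dependence on dimension is known for black-box linear control [15] and for reconstructing a vector from approximate linear queries [16]. For $\kappa=0$, our exponent is the classical exponent for covering a sphere by caps [17].

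Our deterministic filter discards refuted hypotheses, as do the halving algorithm [18] and unfalsified control [19]. Its analysis uses the link between nearest-neighbor radii and centroids that underlies the distance to a measure [20]. Our random filter uses the known immunity of random probing to arbitrary disturbances [21, 22]. Its lower bound is a spherical form of the van Trees argument [23], and the scale $n^2$ is familiar from bandit optimization [24].

### 1.2 Results and Contribution

For a positive recovery speed $\kappa$, the classical arguments leave an exponential gap. Hiding the whole gradient gives a lower bound of order $(1-\rho^2)^{-n/2}$. Searching a covering of the sphere gives an upper bound of order $(1-(\rho+\kappa)^2)^{-n/2}$. Theorem 1 identifies the true exponent, which lies strictly between the two. The lower bound reveals a carefully chosen part of the gradient and hides the rest. The upper bound rests on a geometric dichotomy for centroids, Lemma 1.

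Theorem 2 gives the exact assignable rates in high dimension. A deterministic algorithm needs a number of sensor bits proportional to $n$ merely to keep the violation bounded. Theorem 3 shows that with random dither the violation is only quadratic in $n$.

These results concern inequality (1). Our filters accept any nominal optimizer, but we make no claim about the convergence of $J$. The deterministic filter needs at least exponential computation, and its purpose is to show that the exponent is attained.

Organization: Sections 2 and 3 give the algorithm and the main results. Section 4 treats the deterministic lower bound, Section 5 the matching upper bound, and Section 6 random dither. Section 7 gives examples. The appendix proves Lemma 1 and the theorems.

## 2. Model and Algorithm

### 2.1 Measurements

Let $n\ge3$ and $0<\rho<1$. The parameter and the measurement obey

$$\dot\theta=u,\quad \|u\|\le1,\quad\theta(0)=0,\qquad y(t)=h(\theta(t),t)+e(t). \tag{2}$$

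The noise $e$ is continuous and $|e|\le\nu$. The signal $y$ is available at multiples of a sampling period $\Delta$, or at all times if $\Delta=0$. We call $\tau=\max\{\nu,\Delta\}$ the *resolution* and assume $\tau>0$.

A *deterministic algorithm* is any causal map from the available measurements to a measurable input with $\|u\|\le1$. It may know $n,\rho,\nu,\Delta,c$, the value $h_0=h(0,0)$, and the whole objective $J$. This includes every implementation of ASfES that respects the speed limit. A *run* is a solution of (2) in closed loop with the algorithm, on a finite or infinite interval.

A *randomized algorithm* depends measurably on a random seed and has a unique run on $[0,\infty)$ for each seed. The functions $h$ and $e$ are fixed before the seed is drawn.

### 2.2 Notation

We write $h(t)$ for $h(\theta(t),t)$, and $\nabla$ for the gradient in $\theta$. For a *recovery speed* $\kappa\in(-\rho,1-\rho)$, put

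$$s=\rho+\kappa,\qquad \Lambda(\kappa)=1+\frac{\min\{\rho,s\}^2}{1-s^2}. \tag{3}$$

The function $\Lambda$ is locally Lipschitz and increases strictly from $1$ to $\infty$.

The centroid of a finite set $A$ is $m(A)$. The letter $C$ denotes positive constants that depend only on $\rho$, $\kappa$ and the gradient bound $G$ below.

### 2.3 The Elimination Safety Filter

The filter is given a gradient bound $G\ge1$, a nominal input with $\|u_0\|\le1$, and a Lipschitz reference $r$ with $r(0)=h_0$ and $\dot r\le\kappa$. For (1), take $r(t)=h_0e^{-ct}$ and $\kappa=c\max\{-h_0,0\}$. Define

$$\gamma=\frac{\min\{s,1-s\}}{12n},\qquad \rho'=\rho+4\gamma,\qquad s'=s+6\gamma,$$

$$\Lambda'=1+\frac{\min\{\rho',s'\}^2}{1-s'^2},\qquad \beta=\frac{\sqrt{1-s'^2}}{4G(n+1)^2}\,\Lambda'^{-n/2}. \tag{4}$$

Let $P_0$ be a $\gamma$-net in the shell $\{1\le\|p\|\le G\}$ with at most $(3G/\gamma)^n$ points. Its elements are candidates for $\nabla h$. Set

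$$B=\left\lceil\frac{2G\ln|P_0|}{\beta\gamma}\right\rceil,\qquad K=\left\lceil\frac{(G+1)B}{\gamma}\right\rceil .$$

Time is divided into steps of length $\ell\in[2\tau/\gamma,3\tau/\gamma]$, where $\ell$ is a multiple of $\Delta$ if $\Delta>0$. The *measured slope* of a step starting at $t$ is $Y=(y(t+\ell)-y(t))/\ell$. A subset $A$ of the current candidate set $P$ is *heavy* if $|A|\ge\beta|P|$.

**Switching rule.** At time zero, and whenever a nominal step or an epoch ends, compare $y$ with $r$. If $y>r$, apply $u_0$ for one step. Otherwise run an epoch.

**Epoch.** Set $P=P_0$ and repeat the following $K$ times.

1. If a heavy set $A$ has $\|m(A)\|>s'$, let $u$ be the unit vector along $m(A)$. Otherwise choose heavy sets $A,A'$ with $\|m(A)-m(A')\|>2\rho'$, and let $u$ be the unit vector along $m(A)-m(A')$.
2. Apply $u$ for one step and record $Y$.
3. Delete from $P$ every $p$ with $|Y-p^Tu|>\rho+3\gamma$.

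Section 5 shows that $P$ never becomes empty and that the choice in item 1 always exists.

## 3. Main Results

Our lower bounds use the linear barrier of [1] with a drifting offset.

**Assumption 1.** The barrier is $h(\theta,t)=h_0+h_1^T\theta+D(t)$. The unit vector $h_1$ is unknown. The drift $D$ is unknown and $\rho$-Lipschitz, with $D(0)=0$.

Our upper bounds extend to a larger class, which contains the first with $G=1$ and $L=0$.

**Assumption 2.** The barrier is $\rho$-Lipschitz in $t$ and differentiable in $\theta$, with $\|\nabla h\|\le G$ and
$$\|\nabla h(\theta,t)-\nabla h(\theta',t')\|\le L\big(\|\theta-\theta'\|+|t-t'|\big).$$
Moreover, $\|\nabla h\|\ge1$ wherever $h\le\max\{h_0,0\}+\nu$.

The normalizations are a choice of units. In general, $\rho$ and $\kappa$ are fractions of the largest rate at which the actuators can change a linear barrier.

The *violation* of a run is

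$$\epsilon=\sup_t\,\big[h_0e^{-ct}-h(t)\big].$$

Under Assumption 1, let $\epsilon_{\rm det}$ be the infimum over deterministic algorithms of the supremum of $\epsilon$ over runs. Let $\epsilon_{\rm rand}$ be the infimum over randomized algorithms of the supremum of $\mathbb E\,\epsilon$ over $(h_1,D,e)$.

If $h_1$ is known and $h_0\le0$, zero violation can be guaranteed exactly when $c|h_0|\le1-\rho$, by taking $u=h_1$. Our first result gives the cost of not knowing $h_1$.

**Theorem 1 (Exact Exponent of the Violation).** *Let $h_0\le0$ and $\kappa=c|h_0|<1-\rho$, so that*
$$\Lambda=\Lambda(\kappa)=1+\frac{\rho^2}{1-(\rho+c|h_0|)^2}.$$
*There is a constant $C=C(\rho,\kappa)$ such that*

$$\frac{1}{Cn}\,\tau\Lambda^{n/2}\ \le\ \epsilon_{\rm det}\ \le\ Cn^6\,\tau\Lambda^{n/2}. \tag{5}$$

*The upper bound holds for every $\tau$. The lower bound holds whenever $c\kappa n\tau\Lambda^{n/2}\le1/C$.*

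*Under Assumption 2, the elimination filter satisfies the same upper bound for all sufficiently small $\tau$. Here $h_0$ may have either sign, $\kappa=c\max\{-h_0,0\}<1-\rho$, and $C$ also depends on $G$.*

The second result identifies the assignable rates when the sensor has a precision of $b$ nats per parameter.

**Theorem 2 (Assignable Rates in High Dimension).** *Fix $\rho$, $h_0\le0$ and $c>0$. Let $n\to\infty$ and $\tau\to0$ with $n^{-1}\ln(1/\tau)\to b\in[0,\infty)$. Define*

$$\kappa^*=\begin{cases}\sqrt{1-e^{-2b}}-\rho,& e^{2b}\le(1-\rho^2)^{-1},\\[4pt] \sqrt{1-\dfrac{\rho^2}{e^{2b}-1}}-\rho,&\text{otherwise.}\end{cases}$$

*If $\kappa^*\neq0$, then*

$$\lim_{n\to\infty}\epsilon_{\rm det}=\sup_{t\ge0}\big[h_0e^{-ct}-h_0-\kappa^*t\big]. \tag{6}$$

*In particular, if $\kappa^*>0$, the violation tends to zero exactly when $c|h_0|\le\kappa^*$. If $\kappa^*<0$, it tends to infinity.*

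The third result shows that randomization removes the exponential.

**Theorem 3 (Quadratic Cost with Random Dither).** *Let $h_0\le0$ and $\kappa=c|h_0|<1-\rho$. Then*

$$\frac{\rho^5}{256\pi^2}(n-1)^2\Delta\ \le\ \epsilon_{\rm rand}\ \le\ \frac{260\,n^2\tau}{1-(\rho+\kappa)^2}.$$

*Hence $\epsilon_{\rm rand}$ has exact order $n^2\tau$ when $\nu\le\Delta$.*

## 4. Limits of Deterministic Dither

### 4.1 A Decoy Signal

We feed the algorithm a signal that responds to only one coordinate of its input and never rises faster than $\kappa$. We then find a barrier that explains this signal for an exponentially long time.

**Proposition 1 (Limit on the Recovery Speed).** *Let $\kappa\in(-\rho,1-\rho)$ and $N=\Lambda(\kappa)^{n/2-1}$. Every deterministic algorithm has a run under Assumption 1, on an interval $[0,T]$ with $\tau N/4\le T\le\tau N$, such that*

$$h(t)\le h_0+\kappa t+\tau\quad\text{on }[0,T],\qquad h(T)\le h_0+\kappa T.$$

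*Proof.* Put $q=\min\{\rho,s\}$, $a=\sqrt{s^2-q^2}$ and $R=\sqrt{1-a^2}$. Then $1-q^2/R^2=1/\Lambda(\kappa)$. Write $u=(u_1,u')\in\mathbb R\times\mathbb R^{n-1}$. Every $u$ with $\|u\|\le1$ satisfies

$$\max\{au_1-\kappa,0\}+q\|u'\|\le\rho, \tag{7}$$

because $au_1+q\|u'\|\le\sqrt{a^2+q^2}=\rho+\kappa$ and $q\le\rho$.

*The signal.* Define the 1-Lipschitz function
$$z(t)=h_0+\int_0^t\min\{au_1(t'),\kappa\}\,dt'.$$
If $\Delta\ge\nu$, set $\ell=\Delta$ and give the algorithm the samples of $z$. If $\Delta<\nu$, set $\ell=\nu/2$ and give it $y(t)=z(\max\{t-\ell,0\})$. In both cases, causality determines $u$ and $z$ successively on steps of length $\ell$.

Let $M=\lceil N\rceil-1$ and $T=M\ell$. Since $N>1$, we have $N/2\le M<N$, which gives the bounds on $T$. Let $\bar u_j'$ be the average of $u'$ over step $j$.

*The gradient.* Let $w$ be uniform on the unit sphere of $\mathbb R^{n-1}$. The variable $1-w_1^2$ has density proportional to $x^{n/2-2}(1-x)^{-1/2}$ on $(0,1)$. Substituting $x=\lambda x'$ gives
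$$\Pr(1-w_1^2\le\lambda)\le\lambda^{n/2-1},\qquad 0<\lambda<1.$$
Take $\lambda=1/\Lambda(\kappa)$. For each $j$, the inequality

$$R\,|w^T\bar u_j'|\le q\|\bar u_j'\| \tag{8}$$

then fails with probability at most $1/N$. Since $M<N$, some $w$ satisfies (8) for all $j\le M$. Fix it, and let $h_1=(a,Rw)$, a unit vector.

*The drift.* The function $Z=z-h_0-h_1^T\theta$ is 2-Lipschitz, and
$$\dot Z=-\max\{au_1-\kappa,0\}-Rw^Tu'.$$
Let $D$ be the piecewise linear interpolant of $Z$ at $0,\ell,\dots,M\ell$. By (8), and by (7) averaged over each step, every slope of $D$ has absolute value at most $\rho$. So Assumption 1 holds.

The interpolation error is at most $\ell$, and $h-z=D-Z$. Hence $|h-z|\le\ell$ on $[0,T]$, and $h=z$ at the nodes.

*The noise.* If $\Delta\ge\nu$, the choice $e=0$ reproduces the samples. If $\Delta<\nu$, the continuous function $e=y-h$ satisfies $|e|\le2\ell=\nu$. We have therefore constructed a run. Both claims now follow from $z(t)\le h_0+\kappa t$. ∎

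### 4.2 Slow and Smooth Drift

**Corollary 1.** *For all $h_0\le0$, $c>0$ and $\tau>0$,*

$$\epsilon_{\rm det}\ge\frac{\rho\tau}{8}\,e^{(n-2)\rho^2/8}. \tag{9}$$

*Suppose also that $\nu>0$ and that $\dot D$ is required to be $L_D$-Lipschitz, with $L_D>0$. Put $\rho_0=\min\{\rho,\sqrt{L_D\nu/2}\}$. Then every deterministic algorithm has worst-case violation at least*
$$\frac{\rho_0\nu}{16}\,e^{(n-2)\rho_0^2/8}-\frac\nu2.$$

*Proof.* For (9), apply Proposition 1 with $\kappa=-\rho/2$. Use $\Lambda(\kappa)\ge e^{\rho^2/4}$ and $h_0e^{-cT}\ge h_0$.

For the second claim, construct that run with drift bound $\rho_0$ and noise bound $\nu/2$. Extend $D$ by zero to negative times, and replace it by its backward moving average over a window of length $\nu/\rho_0$. The new drift is $\rho_0$-Lipschitz, and its derivative is $2\rho_0^2/\nu$-Lipschitz. It differs from $D$ by at most $\nu/2$. Moving this difference into $e$ leaves $y$ unchanged. ∎

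By (9), a bound on $\epsilon_{\rm det}/\tau$ that is polynomial in $n$ requires $\rho=O(\sqrt{\ln n/n})$. The actuators must then outrun the drift by a factor of order at least $\sqrt{n/\ln n}$.

## 5. Safety of the Elimination Filter

The following lemma says that the filter can always either make progress or learn something. It is proved in the appendix.

**Lemma 1 (Centroid Dichotomy).** *Let $\rho'>0$ and $0<s'<1$, and define $\beta$ by (4). Every finite nonempty set $P\subset\{1\le\|p\|\le G\}$ has either a heavy subset $A$ with $\|m(A)\|>s'$, or two heavy subsets $A,A'$ with $\|m(A)-m(A')\|>2\rho'$.*

Under either assumption, $h(t)$ is Lipschitz and satisfies

$$|\dot h-\nabla h^Tu|\le\rho\quad\text{almost everywhere.} \tag{10}$$

**Lemma 2 (From Epochs to All Times).** *Suppose that every epoch, started at a time $t_0$, satisfies*

$$h(t)-h(t_0)\ge\kappa(t-t_0)-\epsilon_0 \tag{11}$$

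*throughout, and satisfies (11) with $\epsilon_0=0$ at its end. Then the switching rule ensures $r-h\le\nu+(G+1)\ell+\epsilon_0$ at all times.*

*Proof.* By (10), $r-h$ grows at rate at most $G+\rho+\kappa<G+1$. A nominal step starts with $r-h<\nu$, so $r-h\le\nu+(G+1)\ell$ during that step. A complete epoch does not increase $r-h$. By induction, $r-h\le\nu+(G+1)\ell$ whenever the switching rule is applied. Inside an epoch, (11) adds at most $\epsilon_0$. ∎

**Proposition 2 (Attainable Recovery Speed).** *Let $\kappa\in(-\rho,1-\rho)$. Suppose that Assumption 1 holds, or that Assumption 2 holds with $r\le\max\{h_0,0\}$ and $2LK\ell\le\gamma$. Then the elimination filter ensures*

$$h(t)\ge r(t)-Cn^6\tau\Lambda(\kappa)^{n/2}\qquad\text{for all }t\ge0.$$

*Proof.* An epoch starts with $h\le r+\nu$, so the gradient $g_0$ at its start lies in the shell. Choose $p^*\in P_0$ within $\gamma$ of $g_0$. During the epoch, the gradient stays within $2LK\ell\le\gamma$ of $g_0$. Noise changes each measured slope by at most $2\nu/\ell\le\gamma$. By (10), every step therefore has

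$$|Y-p^{*T}u|\le\rho+3\gamma. \tag{12}$$

Thus $p^*$ is never deleted, and Lemma 1 applies at every step.

Call a step *bad* if $h$ increases over it by less than $(\kappa+\gamma)\ell$. We claim that in a bad step some heavy set $A$ satisfies

$$|Y-m(A)^Tu|>\rho+4\gamma. \tag{13}$$

If $u$ points along $m(A)$, this follows from $m(A)^Tu>\rho+\kappa+6\gamma$ and $Y<\kappa+2\gamma$. Otherwise, the projections of two heavy centroids on $u$ are more than $2\rho'$ apart, so one of them is more than $\rho'$ from $Y$.

By (13), the average of $|Y-p^Tu|$ over $A$ exceeds $\rho+4\gamma$. A retained point contributes at most $\rho+3\gamma$. By (12), a deleted point contributes at most $\rho+3\gamma+2G$. So at least a fraction $\gamma/(2G)$ of $A$ is deleted.

Each bad step thus multiplies $|P|$ by at most $1-\beta\gamma/(2G)$. Since $P$ stays nonempty, an epoch has at most $B$ bad steps.

Compared with a line of slope $\kappa+\gamma$, a bad or incomplete step loses at most $(G+1)\ell$, and the other steps lose nothing. This gives (11) with $\epsilon_0=(G+1)(B+1)\ell$. At the end of the epoch, the surplus $\gamma K\ell$ covers the loss $(G+1)B\ell$. Lemma 2 now yields
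$$r-h\le\nu+(G+1)(B+2)\ell.$$

Finally, $\Lambda'\le(1+C/n)\Lambda(\kappa)$. Hence $B\le Cn^4(\ln n)\Lambda(\kappa)^{n/2}$, while $\ell\le Cn\tau$. ∎

## 6. Random Dither

In this section $r(t)=h_0e^{-ct}$ and $\kappa=c\max\{-h_0,0\}<1-\rho$. The step length is $\ell\in[\tau,2\tau]$, a multiple of $\Delta$ if $\Delta>0$.

A *probe* of length $M$ applies independent uniform vectors $\xi_1,\dots,\xi_M\in\{\pm n^{-1/2}\}^n$ for one step each. It returns

$$g=\frac nM\sum_{j=1}^MY_j\xi_j,\qquad \hat g=\frac{g}{\|g\|},$$

with $\hat g=0$ if $g=0$.

### 6.1 Linear Barriers

Let $M=\lceil32n^2/(1-s^2)\rceil$ and $\epsilon_1=(2M+4)\ell$. The filter works in rounds $k=1,2,\dots$, each beginning with a probe. After the probe, it acts as follows at the start of each step.

- If $r-y>(k-1)\epsilon_1+(2M+1)\ell$, it begins round $k+1$.
- Otherwise, it applies $u_0$ if $y>r$, and $\hat g$ if $y\le r$.

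**Proposition 3.** *Under Assumption 1, this filter satisfies $\Pr(\epsilon>k\epsilon_1)\le2^{-k}$ for every integer $k\ge0$.*

*Proof.* Let $x=r-h$, so that $\dot x\le2$. Suppose round $k$ starts with $x\le(k-1)\epsilon_1$, as the first round does. Its probe adds at most $2M\ell$. Every later step of the round starts with $x\le(k-1)\epsilon_1+(2M+2)\ell$. By induction, $x\le k\epsilon_1$ throughout round $k$.

Condition on the past at the start of a round. Then $Y_j=h_1^T\xi_j+d_j$, where the $d_j$ are fixed numbers with $|d_j|\le\rho+2\nu/\ell\le3$. The vectors $nY_j\xi_j$ are independent, have mean $h_1$, and have norm at most $4n$. Hence
$$\mathbb E\|g-h_1\|^2\le\frac{16n^2}{M}\le\frac{1-s^2}{2}.$$
With probability at least $1/2$, we have $\|g-h_1\|^2\le1-s^2$. In that event $g\ne0$ and $2h_1^Tg\ge\|g\|^2+s^2\ge2s\|g\|$, so $h_1^T\hat g\ge s$.

Steps along $\hat g$ then have $\dot x\le0$, and nominal steps keep $x\le3\ell$. So $x$ never exceeds $(k-1)\epsilon_1+2M\ell$, and the round never ends. Round $k+1$ is therefore reached with probability at most $2^{-k}$. ∎

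**Proposition 4.** *If $h_0\le0$ and $\Delta>0$, then $\epsilon_{\rm rand}\ge\rho^5(n-1)^2\Delta/(256\pi^2)$.*

*Proof.* It suffices to prove the bound on average over a random barrier, for each fixed seed. Let $e=0$, and let $h_1$ be uniform on the unit sphere $\mathbb S$. Let $D$ be linear on each sampling interval, with independent slopes $d_j$ of density
$$f(x)=\frac2\rho\sin^2\frac{\pi x}{\rho}\ \text{ on }[-\rho,0],\qquad f=0\ \text{ elsewhere}.$$
This density is $C^1$. Its mean is $-\rho/2$, and $I=\int f'^2/f=4\pi^2/\rho^2$.

Put $M=\lfloor\rho^4(n-1)^2/(64\pi^2)\rfloor$ and $T=(M+1)\Delta$. The vector $v=\theta(T)/T$ has norm at most one. It is a function of the slopes $Y=(Y_1,\dots,Y_M)$ measured over the first $M$ sampling intervals. Given $h_1=p$, their density is
$$F_p(Y)=\prod_{j=1}^M f(Y_j-p^T\bar u_j),$$
where the average input $\bar u_j$ depends only on $Y_1,\dots,Y_{j-1}$.

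Linear functions are eigenfunctions of the Laplacian on $\mathbb S$, with eigenvalue $-(n-1)$. For fixed $Y$, integration by parts on $\mathbb S$ therefore gives
$$(n-1)\int_{\mathbb S}(v^Tp)F_p\,dp\le\int_{\mathbb S}\|\nabla_pF_p\|\,dp.$$
Integrating over $Y$, we obtain
$$(n-1)\,\mathbb E[v^Th_1]\le\mathbb E\,\Big\|\sum_{j=1}^M\frac{f'(d_j)}{f(d_j)}\bar u_j\Big\|\le\sqrt{MI}.$$
The last step holds because the summands are martingale differences and $\|\bar u_j\|\le1$.

Thus $\mathbb E[v^Th_1]\le\rho/4$, and $\mathbb E\,h(T)\le h_0-\rho T/4$. Since $h_0e^{-cT}\ge h_0$, we conclude that $\mathbb E\,\epsilon\ge\rho T/4$, which gives the claim. ∎

### 6.2 Nonlinear Barriers

On a finite horizon, nonlinearity costs only a logarithmic factor.

**Proposition 5.** *Let Assumption 2 hold, and fix $T>0$ and $0<\alpha<1$. For all sufficiently small $\tau$, there is a randomized filter that, with probability at least $1-\alpha$, satisfies*
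$$h(t)\ge h_0e^{-ct}-Cn^2\tau\ln\frac{2n(1+T/\tau)}{\alpha}\qquad\text{on }[0,T].$$

*Proof.* Put $\eta=(1-s)/6$ and
$$M=\left\lceil\frac{2(G+3)^2n^2}{\eta^2}\ln\frac{2n(1+T/\tau)}\alpha\right\rceil.$$
Use the switching rule of Section 2.3. An epoch now consists of a probe of length $M$, followed by $\lceil(G+1)M/\eta\rceil$ steps along $\hat g$. Its duration $W$ tends to zero with $\tau$, so we may assume $3nLW\le\eta$.

Let an epoch start at $\theta_0$, where the gradient $g_0$ has $\|g_0\|\ge1$. The remainder
$$h(\theta,t)-h(\theta_0,t)-g_0^T(\theta-\theta_0)$$
is $3LW$-Lipschitz along the trajectory. It therefore changes $g$ by at most $3nLW\le\eta$.

Without the remainder, and conditionally on the past, $g$ is an average of independent vectors with mean $g_0$ and coordinates bounded by $(G+3)\sqrt n$. Apply Hoeffding's inequality to each coordinate, with deviation $\eta/\sqrt n$. At most $1+T/\tau$ epochs start in $[0,T]$. So with probability at least $1-\alpha$, all of them have $\|g-g_0\|\le2\eta$.

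In that event $g_0^T\hat g\ge\|g\|-2\eta\ge1-4\eta$. The gradient stays within $\eta$ of $g_0$, so steps along $\hat g$ have $\dot h\ge1-5\eta-\rho=\kappa+\eta$. These steps repay the loss of the probe, which is at most $\epsilon_0=(G+1)M\ell$. Lemma 2, applied up to time $T$, completes the proof. ∎

## 7. Examples

### 7.1 Example 1: One Hundred Parameters

Let $n=100$ and $\rho=0.5$, with noiseless sampled measurements. A controller that knows $h_1$ recovers at speed at least $0.5$.

For $\kappa=0.4$ we have $\Lambda=44/19$. By Proposition 1, any deterministic algorithm can be held to recovery speed $0.4$ for more than $10^{17}$ samples. A random probe of $1.7\times10^6$ samples finds, with probability at least $1/2$, a direction that guarantees at least this speed forever.

### 7.2 Example 2: Sensor Precision

Let $\rho=0.5$, $h_0=-1$ and $n\to\infty$. By Theorem 2, the largest rate that a deterministic algorithm can assign is as follows.

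| Bits per parameter, $n^{-1}\log_2(1/\tau)$ | Largest assignable $c$ |
|---|---|
| below $\tfrac12\log_2\tfrac43\approx0.208$ | none, and $\epsilon_{\rm det}\to\infty$ |
| $0.5$ | $\approx0.366$ |
| $1$ | $\approx0.457$ |

With random dither, every $c<0.5$ is assignable as soon as $n^2\tau\to0$. This takes little more than $2\log_2n$ bits in total.

## 8. Conclusion

Under drift and a speed limit, deterministic safe ES pays for an assigned attractivity rate with a worst-case violation that is exponential in the number of parameters. We have found the exact exponent and the resulting set of assignable rates. Random dither reduces the dependence on dimension to a quadratic one. The polynomial factor in (5) remains undetermined, as does the sharp order of $\epsilon_{\rm rand}$ when the noise bound is much larger than the sampling period.

## Appendix

### A.1 Proof of Lemma 1

We use the isodiametric inequality [25, Section 2.2]: a measurable set in $\mathbb R^n$ of diameter at most $2R$ has volume at most $v_nR^n$, where $v_n$ is the volume of the unit ball.

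Suppose that both alternatives fail. Put $q=\min\{\rho',s'\}$ and $\sigma_0=\sqrt{1-s'^2}$, so that $\Lambda'=1+q^2/\sigma_0^2$. All heavy centroids have norm at most $s'$, and any two are within $2q$ of each other.

For $x\in\mathbb R^n$, let $\sigma(x)$ be the distance from $x$ to its $\lceil\beta|P|\rceil$-th nearest point of $P$. The function $\sigma$ is 1-Lipschitz. The points of $P$ in the closed ball of radius $\sigma(x)$ about $x$ form a heavy set $A_x$. The corresponding open ball contains fewer than $\beta|P|$ points of $P$.

We estimate $\int\sigma^{-n-1}$ in two ways.

**Upper estimate.** Averaging $\|x-p\|^2$ over $A_x$ gives
$$\sigma(x)^2\ge\|x-m(A_x)\|^2+\frac1{|A_x|}\sum_{p\in A_x}\|p\|^2-\|m(A_x)\|^2\ge\|x-m(A_x)\|^2+\sigma_0^2.$$
Hence $\sigma\ge\sigma_0$. For $t\ge\sigma_0$, every point of $\{\sigma\le t\}$ is within $\sqrt{t^2-\sigma_0^2}$ of a heavy centroid. The diameter of this set is therefore at most
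$$2\left(\frac q{\sigma_0}\,\sigma_0+\sqrt{t^2-\sigma_0^2}\right)\le2t\sqrt{\Lambda'},$$
by the Cauchy–Schwarz inequality. Its volume is at most $v_nt^n\Lambda'^{n/2}$, and so

$$\int_{\mathbb R^n}\frac{dx}{\sigma^{n+1}}=(n+1)\int_{\sigma_0}^\infty\frac{\operatorname{vol}\{\sigma\le t\}}{t^{n+2}}\,dt\le\frac{(n+1)v_n\Lambda'^{n/2}}{\sigma_0}. \tag{14}$$

**Lower estimate.** Fix $p\in P$ and a unit vector $\xi$. Along the ray $p+t\xi$, write $\sigma_t=\sigma(p+t\xi)$ and $\zeta(t)=t/\sigma_t$.

Since $P$ has diameter at most $2G$, we have $\sigma_t\le2G+t$. This gives
$$\frac1{\sigma_t}\ge\frac{1-\zeta}{2G},\qquad \liminf_{t\to\infty}\zeta(t)\ge1.$$
Let $[0,t^*)$ be the maximal interval on which $\zeta<1$. Then $\zeta(t)\to1$ as $t\to t^*$, whether or not $t^*$ is finite. On this interval $\zeta$ is locally Lipschitz, and almost everywhere
$$\zeta'=\frac{1-\zeta\,\sigma_t'}{\sigma_t}\in\left[0,\frac2{\sigma_t}\right].$$
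Consequently,
$$\int_0^{t^*}\frac{t^{n-1}}{\sigma_t^{n+1}}\,dt=\int_0^{t^*}\frac{\zeta^{n-1}}{\sigma_t^2}\,dt\ge\frac1{4G}\int_0^1\zeta^{n-1}(1-\zeta)\,d\zeta=\frac1{4Gn(n+1)}.$$
Integrating over the unit sphere, whose area is $nv_n$, yields

$$\int_{\{x:\ \|x-p\|<\sigma(x)\}}\frac{dx}{\sigma^{n+1}}\ge\frac{v_n}{4G(n+1)}. \tag{15}$$

**Comparison.** Average (15) over $p\in P$. Each $x$ is counted for fewer than $\beta|P|$ points $p$. With (14), this gives
$$\frac{v_n}{4G(n+1)}<\beta\,\frac{(n+1)v_n\Lambda'^{n/2}}{\sigma_0}.$$
By (4), the two sides are equal, a contradiction. ∎

### A.2 Proof of Theorem 1

The upper bounds follow from Proposition 2 with $r(t)=h_0e^{-ct}$. The number $K$ does not depend on $\tau$, so $2LK\ell\le\gamma$ holds for small $\tau$.

For the lower bound, apply Proposition 1 at speed $\kappa-\gamma$, with $\gamma$ as in Section 2.3. Since $\Lambda$ is increasing and locally Lipschitz, the resulting time satisfies
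$$\tau\Lambda(\kappa)^{n/2}/C\le T\le\tau\Lambda(\kappa)^{n/2}.$$
For a large enough constant in the theorem, the condition on $\tau$ gives $c\kappa T\le\gamma$.

Since $h_0\le0$, we have $h_0e^{-cT}\ge h_0+\kappa T-c\kappa T^2/2$. The run has $h(T)\le h_0+(\kappa-\gamma)T$. Its violation is therefore at least
$$\gamma T-\frac{c\kappa T^2}{2}\ge\frac{\gamma T}{2}\ge\frac{\tau\Lambda(\kappa)^{n/2}}{Cn}.\qquad∎$$

### A.3 Proof of Theorem 2

Set $\Lambda(-\rho)=1$. By (3), $\kappa^*$ is the unique solution of $\Lambda(\kappa^*)=e^{2b}$. Define
$$\Psi(\kappa)=\sup_{t\ge0}\,[h_0e^{-ct}-h_0-\kappa t].$$

If $\kappa^*<\kappa<1-\rho$, the time $T$ in Proposition 1 tends to infinity. Since $\tau\to0$, for each fixed $t$ we obtain
$$\liminf_{n\to\infty}\epsilon_{\rm det}\ge h_0e^{-ct}-h_0-\kappa t.$$
Letting $\kappa\downarrow\kappa^*$ and taking the supremum over $t$ gives $\liminf\epsilon_{\rm det}\ge\Psi(\kappa^*)$. If $\kappa^*<0$, then $\Psi(\kappa^*)=\infty$ and (6) follows.

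If $\kappa^*>0$, take $0<\kappa<\kappa^*$ and apply Proposition 2 with $r(t)=h_0+\kappa t$. Since $n^6\tau\Lambda(\kappa)^{n/2}\to0$, we have $\limsup\epsilon_{\rm det}\le\Psi(\kappa)$. The function $\Psi$ is finite and convex on $(0,\infty)$, hence continuous there. Letting $\kappa\uparrow\kappa^*$ proves (6).

Finally, $h_0e^{-ct}$ is concave with initial slope $c|h_0|$. So $\Psi(\kappa^*)=0$ exactly when $c|h_0|\le\kappa^*$. ∎

### A.4 Proof of Theorem 3

The lower bound is Proposition 4, and it is trivial if $\Delta=0$. By Proposition 3 and $n\ge3$,
$$\mathbb E\,\epsilon\le2\epsilon_1\le8(M+2)\tau\le\frac{260\,n^2\tau}{1-s^2}.\qquad∎$$
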